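\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sn}{\mathcal{S}_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{On the stacking of observations with unknown, concentrated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hermitian $n\times n$ matrix of norm at most one is observed $L$ times in independent, centered, additive noise. The law of the noise is unknown. We assume only that it obeys the logarithmic Sobolev inequality of a normalized Gaussian matrix, so its entries may be dependent and non-Gaussian, and it may be as large as the signal. We determine how many observations are needed to estimate the $p$-th spectral moment with an error that is polynomially small in $n$: one for $p=1$, two for $p=2$, three for $p=3,4$, and four for every $p\ge5$. With at least this many, the minimax error has order $1/(n\sqrt L)$, as for known Gaussian noise. With fewer, it is $n^{-o(1)}$. For consistent estimation of the whole spectrum, two observations are too few and four are enough, while the case of three remains open. From five observations on, the minimax Wasserstein error has order $1/(\sqrt L\log n)$, again as for known Gaussian noise. The estimators stack the observations into a compound matrix whose weights come from square-zero operators that sum to the identity.
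\end{abstract}

\section{Introduction}
Channel matrices, networks and neural responses are measured in noise, and usually only a few repeated measurements are available. In high dimension the spectrum of their average is a distorted version of the spectrum of the signal, and the distortion persists as the dimension grows. Deconvolution removes it by using the law of the noise. We address the following question:

{\em Given $L$ independent observations of a large random matrix $Y$ whose law is unknown, how large must $L$ be before one can infer the spectrum of $D=\E Y$?}

Our starting point is the work of Ryan~\cite{ryan}, who asked how observations of a random matrix model are best combined for spectrum estimation. For standard Gaussian noise he arranged them in a block matrix, applied the unbiased moment estimators of~\cite{rmyd}, and proved that the squarest arrangement has the least variance. He left open the treatment of non-Gaussian noise, other ways of combining observations, and a notion of stacking for general models.

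Much of the later work also takes the noise model as given. For standard Gaussian noise, Th\'epaut and Verzelen~\cite{tv} found the optimal rates for even Schatten norms and a logarithmic rate for the singular values, using the moment matching of Kong and Valiant~\cite{kv}. Their result on even norms extends to sub-Gaussian noise with independent entries. An unknown noise level is discussed in~\cite{ly}. The idea of replacing knowledge of the noise by repeated measurements goes back to Kotlarski~\cite{kot}. Two trials give unbiased spectral moments in the sampling models of~\cite{ccl,pp}, which rely on independence between rows or between columns of the noise. With no such structure, the classical estimator of the $p$-th moment is $\tr(Y_1\cdots Y_p)$, and exact unbiasedness under all laws requires $p$ observations~\cite{halmos}. For diagonal matrices with Bernoulli entries, $L$ observations reveal only $L$ moments, however large the dimension is~\cite{tkv}.

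This suggests that higher moments call for more and more observations. We show that for noise with Gaussian-type concentration the requirement stops at four. More precisely, we answer the following:
\begin{enumerate}
\item Is there one stacking that removes every such noise? There is, and it uses four observations.
\item Could another estimator manage with three? No estimator achieves a polynomial rate for any moment beyond the fourth.
\item What is lost by not knowing the noise? Only a constant factor, for each moment when $L\ge4$, and for the whole spectrum when $L\ge5$.
\end{enumerate}

Section~\ref{sec:ess} describes the noise models, and Section~\ref{sec:main} states the results. The estimators are constructed in Section~\ref{sec:est}. The proofs of the theorems are in the appendices.

\section{Random matrix background essentials}\label{sec:ess}
We write $\Tr$ for the trace, $\tr=\frac1n\Tr$, $\|\cdot\|$ for the operator norm, $|\cdot|_F$ for the Frobenius norm, and $(\cdot)^H$ for the adjoint. Gradients refer to $|\cdot|_F$. The letters $c,C$ denote positive constants that may change from line to line. A GUE matrix has density proportional to $e^{-n\Tr X^2/2}$ on the Hermitian matrices. The ordered eigenvalues of $D$ are $\lambda_i(D)$, and the loss of an ordered vector $d\in\mathbb R^n$ is
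\[
 \ell(d,D)=\frac1n\sum_{i=1}^n|d_i-\lambda_i(D)|.
\]
This is the Wasserstein distance $W_1$ between the two empirical measures. The observations are
\begin{equation}\label{model}
 Y_l=D+\sigma X_l,\qquad 1\le l\le L,
\end{equation}
where $D$ is non-random and Hermitian, and the $X_l$ are independent copies of a centered Hermitian matrix $X$. The law of $X$ may depend on $D$.

\subsection{The standard model}
\begin{definition}
$\Sn$ is the class of centered Hermitian $n\times n$ random matrices with $\mathrm{Ent}(f(X)^2)\le\frac2n\E|\nabla f(X)|_F^2$ for all smooth real $f$.
\end{definition}

We use the following standard facts~\cite{ledoux}. The class contains every centered law $e^{-V}$ with $\mathrm{Hess}\,V\ge n$, in particular the GUE. The inequality passes to products and to $1$-Lipschitz images, so $\Sn$ contains $m^{-1/2}(X_1+\dots+X_m)$ along with $X$. It implies $\Var f\le\frac1n\E|\nabla f|_F^2$, and $\Prob(f-\E f>s)\le e^{-ns^2/2}$ for $1$-Lipschitz $f$. Applying the latter to $\pm v^HXv$, with $v$ in a $\frac14$-net of at most $81^n$ unit vectors, gives
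\begin{equation}\label{norm}
 \Prob(\|X\|>s)\le e^{-ns^2/16},\qquad s\ge10.
\end{equation}

\subsection{A more general model}
Our upper bounds hold in a wider class, which allows discrete noise and weaker concentration.
\begin{definition}
Let $1/n\le\varepsilon\le1/100$. A centered Hermitian $X$ is {\em $\varepsilon$-diffuse} if there are a random Hermitian matrix $\Delta$, a random variable $K\ge1$ with finite moments, and a number $t\ge0$ such that:
\begin{itemize}
\item[(D1)] $\Var f(X)\le\E|\delta f|^2$ for all polynomials $f$ in the entries, where $\delta f=(f(X+t\Delta)-f(X))/t$. For $t=0$ this means the directional derivative.
\item[(D2)] $\|X\|\le K$, \ $t|\Delta|_F\le\varepsilon K$, \ $\E[\Delta^2\mid X,K]\le K^2I$, and $\E[|\Tr M\Delta|^2\mid X,K]\le\varepsilon K^2|M|_F^2$ for all matrices $M$.
\item[(D3)] $\E[K^{2\log(1/\varepsilon)};K>1]\le\varepsilon^2$.
\end{itemize}
\end{definition}

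The following are examples, for large $n$ and small $\varepsilon$.
\begin{itemize}
\item If $X\in\Sn$, then $X/10$ is $(1/n)$-diffuse. Take $t=0$, $K=\max(1,\|X\|/10)$ and an independent GUE matrix $\Delta$, and use (\ref{norm}).
\item Let $Y$ be a fixed Hermitian polynomial in bounded non-random matrices and independent $n\times n$ matrices with i.i.d.\ Gaussian entries of variance $1/n$. Then a constant multiple of $Y-\E Y$ is $(1/n)$-diffuse. Here $\Delta$ is the derivative in the direction of independent copies of the Gaussian matrices.
\item A Gaussian $X$ with $\E\|X\|\le1/2$ is $\varepsilon$-diffuse if the covariance matrix of its entries has norm at most $\varepsilon$. Here $\Delta$ is an independent copy of $X$.
\item So is an $X$ with $\E\|X\|\le1/2$ whose $N=n(n+1)/2$ upper entries are independent and bounded by $\varepsilon/4$. Here $t=\sqrt{2/N}$, and $X+t\Delta$ is $X$ with a random entry resampled. (D1) is the Efron--Stein inequality, and (D3) follows from Talagrand's inequality.
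\end{itemize}
A rectangular $Y$ can be replaced by $\left(\begin{smallmatrix}0&Y\\Y^H&0\end{smallmatrix}\right)$. If the noise of this matrix is diffuse, our upper bounds apply to the moments of $DD^H$ and the singular values of $D$, as considered in~\cite{ryan}.

\section{Statement of the main results}\label{sec:main}
Take $\sigma=1$ in (\ref{model}), and define the minimax errors
\[
 r_p(n,L)=\inf_{T}\sup\E|T-\tr D^p|,\qquad r(n,L)=\inf_{\hat d}\sup\E\,\ell(\hat d,D).
\]
The infima are over all estimators based on $Y_1,\dots,Y_L$. The suprema are over $\|D\|\le1$ and $X\in\Sn$.

\begin{theorem}\label{thm:mom}
Put $p_1=1$, $p_2=2$, $p_3=4$, and $p_L=\infty$ for $L\ge4$.
\begin{enumerate}
\item If $1\le p\le p_L$ and $n\ge n_0(p)$, then
\[ \frac{c_p}{n\sqrt L}\le r_p(n,L)\le\frac{C_p}{n\sqrt L}. \]
\item If $p>p_L$, then $r_p(n,L)\ge n^{-\alpha}$ for every $\alpha>0$ and all $n\ge n_0(p,\alpha)$.
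\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:spec}
There are absolute constants such that, for $n\ge n_0$,
\begin{align*}
 c&\le r(n,L) &&\text{if }L\le2,\\
 \frac{c}{\log n}&\le r(n,L)\le\frac{C\log\log n}{\log n} &&\text{if }L=4,\\
 \frac{c}{\sqrt L\log n}&\le r(n,L)\le\frac{C}{\sqrt L\log n} &&\text{if }L\ge5.
\end{align*}
The last upper bound holds without any restriction on $\|D\|$.
\end{theorem}

The lower bounds $c_p/(n\sqrt L)$ and $c/(\sqrt L\log n)$ hold for every $L$, even when $X$ is known to be GUE. The upper bounds for $L\ge4$ follow from a dimension-free result.

\begin{theorem}\label{thm:gen}
Let $X$ in (\ref{model}) be $\varepsilon$-diffuse. The estimators of Section~\ref{sec:est} satisfy the following, with an absolute constant $C$.
\begin{enumerate}
\item If $L=4$, $\|D\|\le1$, $\sigma\le1$ and $p\le\log(1/\varepsilon)$, then $(\E|\widehat m_p-\tr D^p|^2)^{1/2}\le(Cp)^{2p}\sigma\varepsilon$.
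\item If $L=4$, $\|D\|\le1$ and $\sigma\le1$, then $\E\,\ell(\hat d^{(4)},D)\le C\log\log(1/\varepsilon)/\log(1/\varepsilon)$.
\item If $L=5$ and $\min(n,\|D\|/\sigma)\le1/\varepsilon$, then $\E\,\ell(\hat d^{(5)},D)\le C\sigma/\log(1/\varepsilon)$.
\end{enumerate}
The estimator $\widehat m_p$ uses no information about the noise. The other two use only $\varepsilon$ and $\sigma$.
\end{theorem}

The sequence $1,2,4,\infty$ has an interpretation, which the proofs do not use. Mixed moments of identically distributed variables that are free with amalgamation are sums over noncrossing partitions~\cite{ks}. Associate with such a partition of $p$ points the indicator of the words in $L$ letters that are constant on its blocks. These indicators are linearly independent exactly when $p\le p_L$. This is the threshold at index four in the Temperley--Lieb algebras~\cite{jones}.

\section{Formulation of the estimators}\label{sec:est}
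A block arrangement of the observations has the form
\begin{equation}\label{compound}
 \mathbf Y=\sum_{l}A_l\otimes Y_l=\Big(\sum_lA_l\Big)\otimes D+\sigma\sum_lA_l\otimes X_l,
\end{equation}
where in~\cite{ryan} the $A_l$ are matrix units. We instead ask for
\begin{equation}\label{sq}
 \sum_lA_l=I,\qquad A_l^2=0\quad\text{for all }l.
\end{equation}
The signal is then $I\otimes D$, and in a power of $\mathbf Y$ no two successive noise factors come from the same observation. Call
\begin{equation}\label{word}
 W=B_0X_{l_1}B_1\cdots X_{l_k}B_k,\qquad l_j\in\{1,\dots,5\},
\end{equation}
a {\em word} of length $k$ if the $B_j$ are non-random with $\|B_j\|\le1$. Call it {\em alternating} if $l_j\ne l_{j+1}$ for $1\le j<k$.

\begin{lemma}\label{lem:word}
Let $X$ be $\varepsilon$-diffuse and $1\le k\le\log(1/\varepsilon)$. Every word of length $k$ has $\Var(\tr W)\le C^k\varepsilon^2$. If it is alternating, then $\E|\tr W|^2\le C^k\varepsilon^2$.
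\end{lemma}

This is a form of the intrinsic freeness of Bandeira, Boedihardjo and van Handel~\cite{bbh}; see also~\cite{shl}. Appendix~\ref{app:word} proves the version stated here.

Taking traces shows that (\ref{sq}) has no solution in finite matrices. It does have solutions in infinite dimension: Pearcy and Topping~\cite{pt} used five bounded operators, and four suffice if boundedness is dropped~\cite{dsp}; see also~\cite{ww}. We write down such decompositions and then truncate them.

Suppose that $\sum_{j=1}^r(U_jV_j-V_jU_j)=2I$. Put $Z=I-\sum_jU_jV_j$ and
\begin{gather*}
 A_j=\begin{pmatrix}U_jV_j&-U_jV_jU_j\\V_j&-V_jU_j\end{pmatrix}\quad(j\le r),\qquad
 A_{r+1}=\begin{pmatrix}Z&-Z\\Z&-Z\end{pmatrix},\\
 A_{r+2}=\begin{pmatrix}0&Z+\sum_jU_jV_jU_j\\0&0\end{pmatrix},\qquad
 A_{r+3}=\begin{pmatrix}0&0\\-Z-\sum_jV_j&0\end{pmatrix}.
\end{gather*}
Direct multiplication gives (\ref{sq}). We make two choices on the linear span of $e_0,e_1,\dots$, and truncate at a {\em depth} $q\ge1$.
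\begin{itemize}
\item For four observations, let $r=1$, $V_1e_m=e_{m+1}$ and $U_1e_m=2me_{m-1}$. Keep the coordinates $e_0,\dots,e_q$ in both components. The truncated $A_l$ have norm at most $Cq^2$.
\item For five observations, let $r=2$, $V_1e_m=e_{2m}$, $V_2e_m=e_{2m+1}$ and $U_j=2V_j^T$. Keep $e_0,\dots,e_{2^q-1}$ in both components. The truncated $A_l$ have norm at most $C$.
\end{itemize}
From now on $A_l$ denotes the truncated matrix. We still have $\sum_lA_l=I$. A product of at most $q$ of the original operators maps the first basis vector into the retained coordinates. Hence, for $k\le q$,
\begin{equation}\label{coef}
 a(l_1,\dots,l_k):=(A_{l_1}\cdots A_{l_k})_{11}=0\quad\text{if }l_j=l_{j+1}\text{ for some }j.
\end{equation}

Let $[\,\cdot\,]_{11}$ be the upper left $n\times n$ block. With four observations and depth $p$, the moment estimator is
\[
 \widehat m_p=\re\tr[\mathbf Y^p]_{11}.
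\]
Let $\hat d^{(4)}$ minimize $\sum_{p\le q}|\widehat m_p-\frac1n\sum_id_i^p|$ over ordered $d\in[-1,1]^n$, where $q=\lceil c_0\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$ and $c_0$ is a small absolute constant.

With five observations, use depth $\lfloor\log(1/\varepsilon)\rfloor$. Put $\Omega=c_0\log(1/\varepsilon)/\sigma$ and
\[
 \rho(d)^2=\int_{-\Omega}^{\Omega}\Big|\tr[e^{i\omega\mathbf Y}]_{11}-\frac1n\sum_je^{i\omega d_j}\Big|^2\frac{d\omega}{\omega^2}.
\]
Let $\hat d^{(5)}$ minimize $\rho$ over the ordered $d$ with $|d_j-\lambda_j(Y_1)|\le\sigma$ for all $j$.

\section{Conclusion and further work}
For unknown noise in $\Sn$, four observations are necessary and sufficient for estimating every spectral moment at a polynomial rate. Five give the optimal rate for the whole spectrum. In both cases a weighted stacking takes the place of deconvolution, and the law of the noise is never estimated.

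Two questions about the whole spectrum remain open. Theorem~\ref{thm:mom} does not exclude that three observations give consistency at a very slow rate. We also do not know whether the factor $\log\log n$ for four observations is necessary. In our proof it comes from the unboundedness of the four square-zero operators.

\appendices

\section{The proof of Lemma~\ref{lem:word}}\label{app:word}
Take independent triples $(X_l,K_l,\Delta_l)$. Let $\E_l$ and $\Var_l$ be conditional on the $l$-th triple, and let $\delta_l$ be the operation in (D1) applied to $X_l$. For a word $V$, let $\kappa(V)$ be the product of the $K_l$ over its letters, so that $\|V\|\le\kappa(V)$. By (D3), $\E K_l^a\le2$ for $a\le2k$.

Write $W=P_jX_{l_j}Q_j$ by splitting at the $j$-th letter. Telescoping gives
\begin{equation}\label{tel}
 \delta_lW=\sum_{j:\,l_j=l}\big(P_j\Delta_lQ_j+P_j\Delta_lR_j\big),
\end{equation}
where $R_j$ is the change in $Q_j$ when $X_l$ is replaced by $X_l+t\Delta_l$. Each term in the expansion of $R_j$ contains a factor $t\Delta_l$, so $|R_j|_F\le2^k\varepsilon\kappa(Q_j)$.

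\subsection{The variance}
Condition on all the $X_l$ and $K_l$. By (D2), the second moment of $\Tr(MP_j\Delta_lQ_j)$ is at most $\varepsilon\kappa(W)^2|M|_F^2$. Since $|\Tr(MP_j\Delta_lR_j)|\le|MP_j\Delta_l|_F|R_j|_F$, the second moment of this term is at most $4^k\varepsilon^2\kappa(W)^2|M|_F^2$. The variance is subadditive over independent variables, so (D1) gives, for every word,
\begin{equation}\label{cov}
 \Var\Tr(MW)\le C^k\varepsilon|M|_F^2,\qquad \Var_l\Tr(MW)\le C^k\varepsilon K_l^{2k}|M|_F^2.
\end{equation}
Taking $M=I/n$ and using $1/n\le\varepsilon$ proves the first assertion.

\subsection{The mean}
Put $\|V\|_2^2=\E\tr V^HV$. Let $b_k$ be the supremum of $\|\E_lW\|_2$ over all $l$ and all alternating words of length $k$, except for the case $k=1$, $l=l_1$. Then $b_1=0$ and $|\E\tr W|\le b_k$. It remains to prove $b_k\le C^k\varepsilon$.

Let $k\ge2$. Conditioning on the first letter gives
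\[
 \|\E W\|_2=\|\E[B_0X_{l_1}\E_{l_1}Q_1]\|_2\le2b_{k-1}.
\]
Applying (D1) to the entries of $\E_lW$ gives $\|\E_lW-\E W\|_2\le\|\E_l\delta_lW\|_2$. We estimate the terms of (\ref{tel}). Those containing $R_j$ contribute at most $C^k\varepsilon$, by the bound on $\Delta_l^2$ in (D2). For the others, put $P^\circ=P_j-\E_lP_j$ and $Q^\circ=Q_j-\E_lQ_j$. Then
\begin{equation}\label{split}
 \E_l[P_j\Delta_lQ_j]=(\E_lP_j)\Delta_l(\E_lQ_j)+\E_l[P^\circ\Delta_lQ^\circ].
\end{equation}

Consider the first term. If $j\ge2$, the last letter of $P_j$ is not $X_l$, so $\|\E_lP_j\|_2\le b_{j-1}$. Also $\|\E_lP_j\|\le CK_l^{j-1}$ and $\|\E_lQ_j\|\le CK_l^{k-j}$. By (D2), the squared norm of this term is at most
\[
 \frac Cn\,\E\big[K_l^{2(k-j+1)}|\E_lP_j|_F^2\big]\le Cb_{j-1}^2+C\varepsilon^2,
\]
where we separated the events $K_l=1$ and $K_l>1$. If $j=1$, exchanging the roles of $P_j$ and $Q_j$ gives $Cb_{k-1}^2+C\varepsilon^2$.

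For the second term in (\ref{split}), apply the last bound in (D2) to each entry. Given $(X_l,K_l)$, its expected squared Frobenius norm is at most
\[
 \varepsilon K_l^2\sum_{a,b}\sum_{c,d}|\E_l[P^\circ_{ab}Q^\circ_{cd}]|^2 .
\]
By the Cauchy--Schwarz inequality and (\ref{cov}), the inner sum is
\[
 \sup_{|M|_F=1}|\E_l[P^\circ_{ab}\Tr(MQ^\circ)]|^2\le C^k\varepsilon K_l^{2(k-j)}\,\E_l|(P_j)_{ab}|^2 .
\]
Since $\E_l|P_j|_F^2\le CnK_l^{2(j-1)}$, the second term has $\|\cdot\|_2$ at most $C^k\varepsilon$.

Altogether $b_k\le C^k\varepsilon+C\sum_{j<k}b_j$. Induction gives $b_k\le C^k\varepsilon$ with a larger $C$. \hfill$\blacksquare$

\section{The proofs of the upper bounds}
\subsection{Theorem~\ref{thm:gen}}
{\em Part 1.} Expand $[\mathbf Y^p]_{11}$ using (\ref{compound}). The term without noise is $D^p$. There are $\binom pk4^k$ terms with $k$ noise factors. Each is $\sigma^ka(l_1,\dots,l_k)$ times a word in which the $B_j$ are powers of $D$. By (\ref{coef}) only alternating words occur, and $|a|\le(Cp^2)^k$. Lemma~\ref{lem:word} bounds the root mean square error by
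\[
 \varepsilon\sum_{k=1}^p\binom pk(Cp^2\sigma)^k\le(Cp)^{2p}\sigma\varepsilon .
\]

{\em Part 2.} We follow~\cite{kv}. By Jackson's theorem, a $1$-Lipschitz function on $[-1,1]$ that vanishes at $0$ is within $C/q$ of a polynomial of degree $q$. This polynomial is bounded by $C$ on $[-1,1]$, so its coefficients are at most $C^q$. The true eigenvalues compete in the definition of $\hat d^{(4)}$. Duality for $W_1$ therefore gives
\[
 \E\,\ell(\hat d^{(4)},D)\le\frac Cq+C^q\sum_{p\le q}\E|\widehat m_p-\tr D^p|\le\frac Cq+(Cq)^{2q}\varepsilon .
\]
For small $c_0$ the last term is at most $C\sqrt\varepsilon$.

{\em Part 3.} By scaling we may take $\sigma=1$. Let $q=\lfloor\log(1/\varepsilon)\rfloor$, and let $\mathcal E$ be the event that all five $K_l$ equal $1$. Then $\Prob(\mathcal E^c)\le5\varepsilon^2$. The Dyson series around $I\otimes D$ gives
\[
 \tr[e^{i\omega\mathbf Y}]_{11}-\tr e^{i\omega D}=\sum_{k\ge1}(i\omega)^k\sum_{l_1,\dots,l_k}a(l_1,\dots,l_k)\int\tr\big(e^{i\omega s_0D}X_{l_1}\cdots X_{l_k}e^{i\omega s_kD}\big)\,ds .
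\]
The integral is over the simplex $s_j\ge0$, $\sum s_j=1$, of volume $1/k!$. For $k\le q$, the $k$-th term has $L^2$ norm at most $\varepsilon(C|\omega|)^k/k!$, by (\ref{coef}) and Lemma~\ref{lem:word}. For $k>q$ it is bounded on $\mathcal E$ by $(C|\omega|)^k/k!\le\varepsilon(eC|\omega|)^k/k!$. So the sum, restricted to $\mathcal E$, has $L^2$ norm at most $C\varepsilon|\omega|e^{C|\omega|}$. It follows that
\begin{equation}\label{rho}
 \E[\rho(\lambda(D));\mathcal E]\le C\varepsilon e^{C\Omega}.
\end{equation}

On $\mathcal E$, Weyl's inequality shows that $\lambda(D)$ competes in the definition of $\hat d^{(5)}$, and that $|\hat d^{(5)}_j-\lambda_j(D)|\le2$. Let $F$ be the difference of the distribution functions of these two vectors. Its support has measure at most $\min(4n,2\|D\|+4)\le4/\varepsilon$. Let $J$ be the probability density proportional to $(\sin(\Omega x/4)/x)^4$. Its Fourier transform is supported in $[-\Omega,\Omega]$, and $\int|x|J(x)\,dx\le C/\Omega$. Thus $\|F-F*J\|_{L^1}\le C/\Omega$, and Plancherel's theorem gives $\|F*J\|_{L^2}\le2\rho(\lambda(D))$. Integrating over the support of $F$,
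\[
 \ell(\hat d^{(5)},D)=\|F\|_{L^1}\le C/\Omega+C\varepsilon^{-1/2}\rho(\lambda(D))\qquad\text{on }\mathcal E .
\]
Off $\mathcal E$ the loss is at most $1+K_1$, which contributes at most $C\varepsilon$ to the expectation. Now use (\ref{rho}) with $c_0$ small. \hfill$\blacksquare$

\subsection{The upper bounds in Theorems~\ref{thm:mom} and~\ref{thm:spec}}
For $L\ge4$, average the observations in four groups of size $m=\lfloor L/4\rfloor$. The averages have the form $D+m^{-1/2}X'$ with $X'\in\Sn$. Divide them by $10$ and apply parts 1 and 2 of Theorem~\ref{thm:gen}, with $\varepsilon=1/n$ and $\sigma=m^{-1/2}$. For $L\ge5$, use five groups of size $m=\lfloor L/5\rfloor$ and part 3, with $\sigma=10m^{-1/2}$.

For $p\le L\le3$, the statistic $\tr(Y_1\cdots Y_p)$ is unbiased. For $L=3$ and $p=4$, use
\[
 2\tr(Y_1Y_2Y_1Y_3)-\tr(Y_1Y_2Y_1Y_2).
\]
The terms $\E\tr(XDXD)$ cancel in its mean, leaving $\tr D^4-\E\tr(X_1X_2X_1X_2)$. In all these cases Lemma~\ref{lem:word} bounds the bias and the standard deviation by $C/n$. \hfill$\blacksquare$

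\section{The lower bounds for known Gaussian noise}
These are Hermitian counterparts of bounds of the kind proved in~\cite{tv}. Let $X$ be GUE and $\tau=L^{-1/2}$. The average of the observations is sufficient, and it has the law of $D+\tau X$.

For the moments, compare $D=\frac12I$ with $D=(\frac12+\frac{\tau}{2n})I$. The Kullback--Leibler divergence is $1/8$, and the $p$-th moments differ by at least $c_p\tau/n$. Le Cam's two-point argument gives $r_p\ge c_p\tau/n$.

For the spectrum, let $k=\lceil4\log_2n\rceil$. There are probability measures $\nu_0,\nu_1$ on $[-\tau/2,\tau/2]$ whose first $k$ moments agree and whose integrals of $|s|$ differ by at least $c\tau/k$~\cite{cailow}. Let $D=\sum_{i\le n/2}s_iu_iu_i^H$, with a uniformly random orthonormal system $(u_i)$ and with $s_i$ i.i.d.\ from $\nu_0$ or from $\nu_1$.

Change the law of one $s_i$ at a time. Condition on all the other pairs $(s_j,u_j)$ and subtract their contribution. What remains is $suu^H+\tau X$, where $u$ is a uniform unit vector in a subspace of dimension $m\ge n/2$. Let $f_0,f_1$ be its two densities with respect to the law of $\tau X$. The likelihood ratios of $suu^H$ and $s'u'u'^H$ have inner product $\exp(nss'|u^Hu'|^2/\tau^2)$. For independent $u,u'$ we have $\E|u^Hu'|^{2j}\le j!/m^j$. Hence
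\[
 \|f_0-f_1\|_{L^2}^2\le\sum_{j>k}\Big(\frac{n}{m\tau^2}\Big)^j\Big(\int s^j\,d(\nu_0-\nu_1)\Big)^2\le4\cdot2^{-k}.
\]
Summing over $i$, the two laws of the data are within $1/n$ in total variation. Under the two priors, $\tr|D|$ has standard deviation at most $\tau/\sqrt n$, and its means differ by at least $c\tau/\log n$. Since $|\frac1n\sum|d_i|-\tr|D||\le\ell(d,D)$, Le Cam's argument gives $r\ge c\tau/\log n$. \hfill$\blacksquare$

\section{The lower bounds for at most three observations}
We construct two priors on the pair consisting of $D$ and the law of $X$. They give almost the same law to the observations, but different means to a moment of $D$.

\subsection{Perturbations of the GUE}
Let $\gamma$ denote the law of any fixed number of independent GUE matrices $u=(u_i)$. A {\em trace polynomial} is a linear combination of products of normalized traces of monomials in the $u_i$ and in some fixed Hermitian matrices. It is {\em bounded} if its degree, its number of terms, its coefficients and the norms of the fixed matrices are $O(1)$. Constants in this appendix may depend on these bounds and on the integer $k$ below, but not on $n$ or $\eta$.

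Fix a smooth, real, compactly supported $\phi$ with $\phi(s)=s$ on $[-30,30]$. We write $f^\phi$ for $f$ with each variable $u_i$ replaced by $\phi(u_i)$. A tuple is {\em good} if all its matrices have norm at most $25$. The next lemma is a finite-order version of the perturbation theory of matrix models~\cite{gms}.

\begin{lemma}\label{lem:gibbs}
Let $G$ be a bounded trace polynomial of the form $\re\tr g(u)$, and let $d\mu\propto\exp(n^2\eta G^\phi)\,d\gamma$. Suppose that $1/n\le\eta\le\eta_0$, with $\eta_0$ small enough.
\begin{enumerate}
\item We have $(u_i-\E_\mu u_i)/2\in\Sn$, and $\E_\mu u_i=\eta\E_\mu\nabla_i(nG^\phi)$ has norm $O(\eta)$. Also $\mu(\|u_i\|>s)\le e^{-cns^2}$ for $s\ge25$.
\item There is a linear map $T$ on trace polynomials, which depends linearly on $G$ and preserves boundedness, such that $\E_\gamma Tf=\mathrm{Cov}_\gamma(f,n^2G)$ and, for bounded $f$ and fixed $k$,
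\[
 \E_\mu f=\sum_{j<k}\eta^j\E_\gamma T^jf+O(\eta^k).
\]
The same expansion holds for $\E_\mu f^\phi$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Write $\phi(u)=\int e^{isu}\hat\phi(s)\,ds$ and differentiate by Duhamel's formula. The gradient of $nG^\phi$ is an integral of products of bounded matrices, so it is bounded in operator norm. Its Hessian in a direction $h$ is an integral of terms $\Tr(Ah_iBh_j)$ with bounded $A,B$, so it is $O(|h|_F^2)$. The potential of $\mu$ therefore has Hessian at least $n/2$. This gives the logarithmic Sobolev inequality. Integration by parts gives the mean, and (\ref{norm}) gives the tail.

Let $\mathcal N=u\cdot\nabla-\frac1n\nabla^2$, where $\nabla^2$ is the Laplacian. An orthonormal basis $(h_a)$ of the Hermitian matrices satisfies $\sum h_aAh_a=\Tr(A)I$ and $\sum\Tr(h_aA)\Tr(h_aB)=\Tr(AB)$. Thus $\frac1n\nabla^2$ removes two letters, and either splits a normalized trace or merges two of them with a factor $n^{-2}$. In particular it preserves boundedness. If $f$ is homogeneous of degree $d\ge1$, then $f=\mathcal N(f/d)+\frac1{nd}\nabla^2f$. By induction on the degree, $f=\E_\gamma f+\mathcal N\tilde f$ with $\tilde f$ bounded and linear in $f$.

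Put $Tf=n\sum_i\Tr(\nabla_i\tilde f\,\nabla_iG)$. Each gradient carries a factor $1/n$, so $Tf$ is a bounded trace polynomial. Integration by parts under $\gamma$ gives the covariance formula. Under $\mu$ it gives
\begin{equation}\label{ibp}
 \E_\mu f=\E_\gamma f+\eta\,\E_\mu\Big[n\sum_i\Tr(\nabla_i\tilde f\,\nabla_iG^\phi)\Big].
\end{equation}
By the tail bound, inserting or removing $\phi$ costs $O(e^{-cn})$. So $\E_\mu f=\E_\gamma f+\eta\E_\mu Tf+O(e^{-cn})$. Iterate this $k$ times, and note that $\E_\mu T^kf=O(1)$.
\end{IEEEproof}

Our priors come from joint laws of hidden matrices $x$ and the observations, of the form
\begin{equation}\label{joint}
 \text{const}\cdot\exp\Big(n\sum_{l=1}^LH^\phi(x,Y_l)\Big)\,d\gamma(x)\,d\gamma(Y_1,\dots,Y_L).
\end{equation}
Here $H/(n\eta)$ plays the role of $G$. Given $x$, the $Y_l$ are i.i.d., with a mean $D(x)$ of norm $O(\eta)$. By Lemma~\ref{lem:gibbs}, for every $x$ the matrices $Y_l/2$ follow (\ref{model}) with $\sigma=1$ and noise in $\Sn$. We suppress this division by $2$.

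Suppose that two such laws, labelled $+$ and $-$, have data marginals at total variation distance $\zeta$. Put $\Lambda_j=\E_+\tr D^j-\E_-\tr D^j$. Estimators may be clipped to $[-1,1]$, so $2r_p\ge|\Lambda_p|-2\zeta$. Adding $aI$ to all observations, with $0\le a\le1/2$, replaces $\Lambda_p$ by $\sum_j\binom pja^{p-j}\Lambda_j$. The maximum modulus of this polynomial on $[0,1/2]$ controls each of its coefficients. Hence
\begin{equation}\label{lecam}
 r_p(n,L)\ge c_p|\Lambda_m|-\zeta\qquad\text{for all }m\le p.
\end{equation}

\subsection{Three trace identities}
Let $L\le3$ and $m=p_L+1\in\{2,3,5\}$. Put $S=\sum_lY_l$, $P=\sum_lY_l^2$, $M=S/L$ and $Z_l=Y_l-M$. For all matrices $Y_1,\dots,Y_L$ we have
\begin{equation}\label{ident}
 \Tr S^m+\sum_{l=1}^L\Tr w_L(S,P,Y_l)=0,
\end{equation}
where $w_1=-Y^2$, $w_2=2Y^3-3Y^2S$, and
\begin{align*}
 \tfrac23w_3={}&6Y^5-30Y^4M+45Y^3M^2+30Y^2MYM-90Y^2M^3-45YMYM^2\\
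 &-5P(Y^3-Y^2M-YMY-MY^2).
\end{align*}
For $L=1$ this is trivial, and for $L=2$ it is the expansion of $\Tr(Z_1^3+Z_2^3)=0$. For $L=3$ it is the expansion of
\[
 6\sum_l\Tr Z_l^5=5\Tr\Big[\Big(\sum_lZ_l^2\Big)\Big(\sum_lZ_l^3\Big)\Big],
\]
a trace version of a classical identity for three numbers with sum zero. To check it, put $(Z_1,Z_2,Z_3)=(a,b,-a-b)$. Both sides equal
\[
 -30\Tr(a^4b+a^3b^2+a^2bab+a^2b^3+ab^2ab+ab^4).
\]
Each monomial of $w_L$ contains at most $m-2$ letters from $\{S,P\}$, and at most one $P$.

\subsection{The proof of part 2 of Theorem~\ref{thm:mom}}
Fix an integer $k>18$, and let $\eta=n^{-3/k}$.

{\em Step 1: a perturbation that is invisible to first order.}
Take hidden matrices $x=(x_0,\dots,x_m)$. In each monomial of $w_L$, replace the $j$-th occurrence of $S$ by $x_j/\eta$, and replace $P$ by $x_0/\eta$. Call the result $\tilde w(x,Y)$. The coefficients of $\eta^m\tilde w$ are $O(\eta^2)$. For $|b|\le1$, put
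\[
 H_b(x,Y)=\eta\Tr\big[(x_1+\dots+x_m)Y+x_0Y^2\big]+b\eta\re\Tr\Big[\frac1Lx_1\cdots x_m+\eta^m\tilde w(x,Y)\Big].
\]
Fix good $Y_1,\dots,Y_L$, and let $\psi(b)=\log\int\exp(n\sum_lH_b^\phi(x,Y_l))\,d\gamma(x)$. Then
\[
 \psi'(b)=n^2\eta\,\E_bf^\phi,\qquad f=\re\tr\Big[x_1\cdots x_m+\eta^m\sum_l\tilde w(x,Y_l)\Big],
\]
where $\E_b$ refers to the law of $x$ given the observations. By Lemma~\ref{lem:gibbs}, $\E_bf^\phi$ is a polynomial in $b$ of degree less than $k$, up to an error $O(\eta^k)$. The error is uniform in $b$ and in the good observations.

At $b=0$, and without the cutoff, the $x_j$ are independent GUE matrices shifted by $\eta S$ for $j\ge1$, and by $\eta P$ for $j=0$. Each $x_j$ occurs at most once in each monomial of $f$. The mean of $f$ is therefore $\eta^m/n$ times the left side of (\ref{ident}), which is zero. The laws with and without the cutoff are proportional on the good set, and both give it probability $1-O(e^{-cn})$. So $\E_0f^\phi=O(e^{-cn})$. Integrating $\psi'$, and using $n^2\eta^k=1/n$, we obtain
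\begin{equation}\label{psi}
 \psi(b)=\psi(0)+\sum_{j=2}^k\beta_jb^j+O(1/n),
\end{equation}
with coefficients $\beta_j$ that depend on the observations.

{\em Step 2: cancelling the higher orders.}
The map $(b_1,\dots,b_k)\mapsto(\sum_ib_i^j)_{j=1}^k$ is locally invertible where the $b_i$ are distinct. So there are $b^+,b^-\in[-1,1]^k$, depending only on $k$, whose power sums of orders $2,\dots,k$ agree, while
\[
 \theta:=\sum_ib_i^+-\sum_ib_i^->0.
\]
Take $k$ separate tuples $x^{(1)},\dots,x^{(k)}$, and use $H_\pm=\sum_iH_{b_i^\pm}(x^{(i)},Y)$ in (\ref{joint}). The densities of the data with respect to $\gamma$ are proportional to $\exp\sum_i\psi(b_i^\pm)$. By (\ref{psi}), the two exponents differ by $O(1/n)$ on the good set. This set has probability $1-O(e^{-cn})$ under both laws. Hence $\zeta=O(1/n)$.

{\em Step 3: the signal changes to first order.}
Put $s=\sum_i\sum_{j\ge1}x_j^{(i)}$ and $z=\sum_ix_0^{(i)}$. For good $x$, the formula for the mean in Lemma~\ref{lem:gibbs} gives, in operator norm,
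\[
 D=\eta s+\eta(zD+Dz)+O(\eta^3)=\eta s+\eta^2(zs+sz)+O(\eta^3).
\]
Consequently
\begin{equation}\label{trD}
 \tr D^m=\eta^m\tr s^m+2m\eta^{m+1}\tr(zs^m)+O(\eta^{m+2}).
\end{equation}
Now apply Lemma~\ref{lem:gibbs} to the joint law (\ref{joint}). Under $\gamma$, the matrices $z$ and $Y_l$ are centered and independent of $s$ and of each other. So $\E_\pm\tr(zs^m)=O(\eta)$, and the terms $\Tr(sY_l)$ and $\Tr(zY_l^2)$ are uncorrelated with $\tr s^m$ under $\gamma$. The terms containing $\tilde w$ contribute $O(\eta^3)$. What remains is
\[
 \E_\pm\tr s^m=\E_\gamma\tr s^m+\eta\Gamma\sum_ib_i^\pm+O(\eta^2),
\]
where, with the sum running over the permutations $\pi$ of $\{1,\dots,m\}$,
\[
 \Gamma=\sum_\pi\E_\gamma\big[\Tr(x_{\pi(1)}\cdots x_{\pi(m)})\Tr(x_1\cdots x_m)\big].
\]
By Wick's formula every term is a power of $n$, and the order-reversing permutation contributes $1$. So $\Gamma\ge1$. Taking expectations in (\ref{trD}) gives
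\[
 \Lambda_m\ge\theta\eta^{m+1}-O(\eta^{m+2}).
\]
Since $\eta^{m+1}\ge n^{-18/k}$ and $\zeta=O(1/n)$, (\ref{lecam}) yields $r_p(n,L)\ge c_{p,k}\,n^{-18/k}$ for all $p\ge m$ and large $n$. As $k$ is arbitrary, the proof is complete. \hfill$\blacksquare$

\subsection{The proof of Theorem~\ref{thm:spec} for $L\le2$}
It suffices to take $L=2$. Here the cancellation can be made exact, so that $\eta$ can be a small constant. Take hidden matrices $x_1,\dots,x_4$. Put $z=x_3+ix_4$, $s=x_1+x_2+x_3$, and
\[
 H_\pm=\Tr\big[\eta(x_1+x_2)Y\mp3\eta^3x_2Y^2\pm2\eta^4Y^3\big]+\eta\re\Tr\big[z^H(I\pm2\eta x_1)^{1/2}Y\big].
\]
After the cutoff, $H_\pm^\phi$ is $\eta(\Tr sY)^\phi$ plus $\eta^2$ times a function whose gradient and Hessian are bounded as in the proof of Lemma~\ref{lem:gibbs}. Part 1 of that lemma therefore still holds. The extra term changes (\ref{ibp}) by $O(\eta^2)$, so part 2 holds for $k\le2$, with $G=\tr(sS)$ for the joint law.

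Fix good observations. Up to a factor $1+o(1)$, the integral of (\ref{joint}) over $x$ comes from good $x$, where the cutoff is inactive. Complete the squares in $z$, then in $x_1$ and $x_2$. The centers have norm $O(\eta)$, so the resulting Gaussian integral over the good set is $1-o(1)$. The density of the data is thus proportional to $(1+o(1))e^{nV_\pm}$, where
\[
 V_\pm=\tfrac12\Tr\big[\eta^2S^2+(\eta S\pm\eta^3S^2)^2+(\eta S\mp3\eta^3P)^2\big]\pm2\eta^4\sum_l\Tr Y_l^3 .
\]
The part that depends on the sign vanishes by (\ref{ident}). Hence $\zeta=o(1)$.

For good $x$ we have $D=\eta s\pm\frac12\eta^2(z^Hx_1+x_1z)+O(\eta^3)$, and so
\[
 \tr D^3=\eta^3\tr s^3\pm3\eta^4\re\tr(s^2x_1z)+O(\eta^5).
\]
Lemma~\ref{lem:gibbs} gives $\E_\pm\tr s^3=O(\eta^2)$ and $\E_\pm\tr(s^2x_1z)=1+n^{-2}+O(\eta)$. Thus $\Lambda_3\ge\eta^4$ for a small fixed $\eta$ and all large $n$, and (\ref{lecam}) gives $r_3(n,2)\ge c$. Since $x^3$ is $3$-Lipschitz on $[-1,1]$, we have $r(n,2)\ge r_3(n,2)/3$. \hfill$\blacksquare$

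\end{document}
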